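# A Sharp Error Bound for the Least Squares Formulation of Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Several dimensionality reduction methods solve $X\mathcal SX^Tw=\lambda XX^Tw$, where $\mathcal S$ is built from the labels. Sun, Ji and Ye showed that, for linearly independent samples and without regularization, it suffices to regress on the leading eigenvectors of $\mathcal S$. These targets ignore the data, yet they are also used with dependent samples and with ridge or lasso penalties, where the equivalence fails. In this paper, we determine how much is lost. Let $\tau$ be the largest discarded eigenvalue of $\mathcal S$. For every quadratic penalty, the total eigenvalue loss above the level $\tau$ is at most $\tau/3$ per residual degree of freedom of the regression. In particular, with $c$ linear dependencies and no penalty, $\ell+c$ targets recover $3/4$ of each of the top $\ell$ eigenvalues. Both constants are optimal among all targets computed from the labels. The bound for individual eigenvalues extends to every seminorm penalty when the target may range over the leading eigenspace. For a finite list of lasso targets we find the exact worst-case ratio. It equals $1/r$ for the usual $r=\operatorname{rank}(\mathcal S)$ targets, and a constant ratio requires exponentially many.

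## 1. Introduction

Canonical Correlation Analysis (CCA), Linear Discriminant Analysis (LDA), Orthonormalized Partial Least Squares (OPLS) and Hypergraph Spectral Learning (HSL) each lead to a generalized eigenvalue problem defined by a data matrix $X$ and a label matrix $\mathcal S$. Sun et al. (2009), extending Ye (2007), proved that the top $m$ eigenvectors of this problem solve a least squares problem whose targets are the top $m$ eigenvectors of $\mathcal S$. We call such targets *label-only*, since they can be computed before $X$ is seen. One set of them serves every feature set and every regularization parameter.

The proof requires linearly independent samples and no penalty. Sun et al. nevertheless proposed the same targets for ridge and lasso regression, and they reported that the two formulations perform similarly on dependent samples. In these settings, a discarded eigenvector of $\mathcal S$ may be easier to predict than a retained one, and label-only targets cannot take this into account. This raises a question that, to our knowledge, has not been studied: *what do label-only targets guarantee once the equivalence fails, and could other label-only targets guarantee more?*

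In this paper, we answer this question with sharp constants.

- For quadratic penalties, including no penalty, we bound the loss by the eigenvalues of the hat matrix of the regression (Theorem 1). The bound needs no rank condition and no spectral gap.
- We show that no label-only targets improve this bound in the worst case, for any prescribed number of targets (Theorem 2).
- We extend the bound for individual eigenvalues to the lasso and all other seminorm penalties (Theorem 3).
- We show that choosing finitely many lasso targets is exactly a spherical covering problem (Theorem 4).

**Notations:** The data matrix $X\in\mathbb R^{d\times n}$ has $n$ samples as columns and is centered, so $Xe=0$ for the all-ones vector $e$. The matrix $\mathcal S\in\mathbb R^{n\times n}$ is positive semi-definite. Centering it does not change $X\mathcal SX^T$, so we assume $\mathcal Se=0$. All targets lie in $Z=e^\perp$, and $n\times n$ matrices are regarded as operators on $Z$. On this space $\mathcal S$ has rank $r\ge1$, eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $q_1,q_2,\dots$. Eigenvalues are listed in decreasing order and, for semi-definite problems, padded with zeros. We write $\|\cdot\|$ for the 2-norm and $\dagger$ for the pseudoinverse.

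**Organization:** Section 2 sets up the problem and reviews related work. Section 3 gives the error bound and its optimality, and Section 4 treats the lasso. Section 5 describes an implementation, Section 6 gives examples, and Section 7 concludes.

## 2. Background and Related Work

In this section, we define the two regularized formulations and summarize what is known about their relationship.

### 2.1. Regularized Generalized Eigenvalue Problems

A *penalty* is a seminorm $\Omega$ on $\mathbb R^d$. The regularized problem is to maximize
$$R(w)=\frac{w^TX\mathcal SX^Tw}{\|X^Tw\|^2+\Omega(w)^2},\tag{1}$$
with the convention $0/0=0$. The penalty is *quadratic* if $\Omega(w)^2=w^T\Gamma w$ with $\Gamma\succeq0$. This includes no penalty ($\Gamma=0$) and ridge ($\Gamma=\gamma I$). In this case we put $G=XX^T+\Gamma$, and Eq. (1) is the Rayleigh quotient of
$$X\mathcal SX^Tw=\lambda Gw.\tag{2}$$
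We denote the eigenvalues of $G^\dagger X\mathcal SX^T$ by $\lambda_1\ge\lambda_2\ge\cdots$.

For CCA and LDA, $\mathcal S$ is an orthogonal projector. For OPLS it is $Y^TY$, where $Y$ holds the centered responses, and for HSL it comes from a hypergraph Laplacian. In the last two cases its nonzero eigenvalues are generally unequal.

### 2.2. Least Squares with Label-Only Targets

For a target $t$, let $w(t)$ be a solution of
$$\min_w\ \|X^Tw-t\|^2+\Omega(w)^2.\tag{3}$$
By strict convexity of the square, $X^Tw(t)$ and $\Omega(w(t))$ do not depend on the solution chosen. Hence $R(w(t))$ is well defined, and it is unchanged when $t$ is rescaled. The choice $\Omega=\sqrt\gamma\,\|\cdot\|_1$ is the lasso with a reparametrized path: a nonzero solution $w$ satisfies the optimality conditions for the usual 1-norm penalty with weight $2\gamma\|w\|_1$.

Fix $1\le m\le r$ and put
$$Q=[q_1,\dots,q_m],\qquad E=\operatorname{range}(Q),\qquad\tau=\sigma_{m+1}.$$
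For a quadratic penalty, regression on these targets gives $W=G^\dagger XQ$. We measure its quality by the Ritz values $\theta_1\ge\dots\ge\theta_m$ of Eq. (2) on the range of $W$, that is, the eigenvalues of
$$(W^TGW)^\dagger\,W^TX\mathcal SX^TW.\tag{4}$$
Their sum is the trace objective that the eigenvalue problem maximizes, evaluated at $W$. We always have $\theta_i\le\lambda_i$.

The *hat matrix* $H=X^TG^\dagger X$ maps targets to fitted values. Since $H^2\preceq H$, we have $0\preceq H\preceq I$. The minimum in Eq. (3) is $t^T(I-H)t$. We call the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $I-H$ the *residual eigenvalues*. Their sum $n-1-\operatorname{tr}H$ is the residual degrees of freedom. The setting of Sun et al. (2009), $\Gamma=0$ and $\operatorname{rank}(X)=n-1$, has all $\rho_j=0$.

### 2.3. Related Work

Spectral regression (Cai et al., 2007) uses the same kind of targets and is exact under a similar independence condition. If all $r$ targets are kept, then a regression followed by a small eigenvalue problem is exact for any data, also with a quadratic penalty (Hastie et al., 1995; Sun et al., 2010; Zhang et al., 2010). The known equivalences are thus the extreme cases $\rho_1=0$ and $\tau=0$, and we address the range between them. In multi-label learning, label-only targets (Tai & Lin, 2012) have been compared experimentally with feature-aware ones (Chen & Lin, 2012). Iterative methods (Clemmensen et al., 2011; Ge et al., 2016) update their targets from the data, so our lower bounds do not apply to them.

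General error bounds for Ritz values are stated in terms of angles to an invariant subspace (Knyazev & Argentati, 2010), or in terms of eigenvector residuals and gaps (Li & Li, 2005; Haas & Nakatsukasa, 2025; Zhang & Li, 2026). Our bounds use only $\tau$ and the hat matrix. For cardinality-constrained PCA, Papailiopoulos et al. (2013) scan the directions of a leading eigenspace and lose at most the first discarded eigenvalue. We use their reduction to a single direction in Section 4.

## 3. Label-Only Targets versus the Generalized Eigenvalue Problem

In this section, the penalty is quadratic. We first prove a matrix inequality and then derive the error bound.

### 3.1. A Matrix Compression Inequality

Define
$$A=H^{1/2}\mathcal SH^{1/2},\qquad K=H^{1/2}E,$$
and let $P$ be the orthogonal projector onto $K$.

**Lemma 1.** *The $\lambda_i$ are the eigenvalues of $A$, and the $\theta_i$ are those of $PAP$.*

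*Proof.* Exchanging two factors preserves the nonzero eigenvalues of a product. Thus $G^\dagger X\mathcal SX^T$, $\mathcal SH$ and $A$ have the same nonzero eigenvalues. With $F=H^{1/2}Q$, the matrix in Eq. (4) equals $(F^TF)^\dagger F^TAF$. Its nonzero eigenvalues are those of $F(F^TF)^\dagger F^TA=PA$, and hence those of $PAP$. □

For $\delta>0$ and $0\le\rho\le1$, put
$$\beta(\delta,\rho)=\delta+\rho-2\sqrt{\delta(\delta+\rho)}.$$
The constant $1/3$ in our results comes from the identity $\beta(\rho/3,\rho)=0$.

**Lemma 2.** *Let $0\preceq M\preceq I$, $\delta>0$ and $0\le\rho\le1$, and let $u$ be a vector. If $\rho<1$, assume that $u=(I-M)z$ for some $z$ with $\|Mz\|^2\le\rho\,z^TMz$. Then every $v$ with $u^Tv=\|u\|^2$ satisfies*
$$u^TMu-v^TMv\le\delta\|v\|^2+\beta(\delta,\rho)\|u\|^2.$$

*Proof.* Let $\xi=\sqrt{\delta(\delta+\rho)}$. Completing the square gives
$$v^T(M+\delta I)v\ge2\xi\|u\|^2-\xi^2u^T(M+\delta I)^{-1}u.$$
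Since $2\xi+\beta=\delta+\rho$, it suffices to show that $u^Tf(M)u\le0$, where
$$f(x)=x+\frac{\xi^2}{x+\delta}-\delta-\rho=\frac{x(x-\rho)}{x+\delta}.$$
If $\rho=1$, then $f\le0$ on $[0,1]$. Otherwise, let $\chi(x)=(1-x)^2/(x+\delta)$. This function is decreasing on $[0,1]$, so $\chi(x)\,x(x-\rho)\le\chi(\rho)\,x(x-\rho)$ there. Therefore
$$u^Tf(M)u=z^T\chi(M)M(M-\rho I)z\le\chi(\rho)\left(\|Mz\|^2-\rho\,z^TMz\right)\le0.\qquad\square$$

The assumption on $z$ is the moment condition familiar from proofs of the Kantorovich inequality. It lets us use $\rho$ in place of $\|M\|$, which may be much larger. To verify it, we clip the spectrum of $\mathcal S$ at $\tau$:
$$\mathcal S=\mathcal S_0+L,\qquad\mathcal S_0=\sum_j\min(\sigma_j,\tau)\,q_jq_j^T,\qquad L=\sum_{j\le m}(\sigma_j-\tau)\,q_jq_j^T.\tag{5}$$
Then $0\preceq\mathcal S_0\preceq\tau I$, $\mathcal S_0t=\tau t$ for $t\in E$, and $\operatorname{range}(L)\subseteq E$.

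Let $U_j$ be the span of the eigenvectors of $I-H$ belonging to $\rho_j,\rho_{j+1},\dots$. It has codimension $j-1$ in $Z$.

**Lemma 3.** *Let $\tau=1$, $M=I-H^{1/2}\mathcal S_0H^{1/2}$ and $D=PMP-M$. Then*
$$A-I=P(A-I)P+D.\tag{6}$$
*For each $j$ there is a subspace of $Z$ of codimension at most $j-1$ on which, for all $\delta>0$,*
$$v^TDv\le\delta\|v\|^2+\beta(\delta,\rho_j)\|Pv\|^2.\tag{7}$$

*Proof.* We have $A-I=-M+H^{1/2}LH^{1/2}$. The last term is symmetric with range in $K$, which gives Eq. (6).

Consider the subspace of all $v$ with $Pv\in H^{1/2}(E\cap U_j)$. Its codimension is at most $j-1$. For such a $v$, write $u=Pv=H^{1/2}t$ with $t\in E\cap U_j$. We have $u^Tv=\|u\|^2$ and $0\preceq M\preceq I$, so Lemma 2 applies at once if $\rho_j=1$.

If $\rho_j<1$, then $H$ is invertible on $U_j$, and we let $z=H^{-1/2}t\in U_j$. Since $\mathcal S_0t=t$,
$$(I-M)z=H^{1/2}\mathcal S_0t=u=Hz.$$
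Hence $Mz=(I-H)z$. The eigenvalues of $I-H$ on $U_j$ lie in $[0,\rho_j]$, so $\|Mz\|^2\le\rho_j\,z^TMz$. Lemma 2 applies again. □

### 3.2. The Error Bound and Its Optimality

For $\lambda>\tau$, define
$$\Delta_\rho(\lambda)=\left(\sqrt{\lambda-\tau+\tau\rho}-\sqrt{\lambda-\tau}\right)^2\ \le\ \frac{\tau^2\rho^2}{4(\lambda-\tau)}.\tag{8}$$
This is nonincreasing in $\lambda$ and nondecreasing in $\rho$. It equals $\tau\rho/3$ at $\lambda=\tau+\tau\rho/3$. Our main result is the following theorem.

**Theorem 1.** *For all $X$, $\mathcal S$, $m$ and every quadratic penalty, the following hold.*

*(a) If $\lambda_i>\tau$, then $\lambda_i-\theta_i\le\Delta_{\rho_1}(\lambda_i)$.*

*(b) For every set $J\subseteq\{1,\dots,m\}$,*
$$\sum_{i\in J}\big(\lambda_i-\max(\theta_i,\tau)\big)\ \le\ \frac\tau3\sum_{j=1}^{|J|}\rho_j\ \le\ \frac\tau3\,(n-1-\operatorname{tr}H).\tag{9}$$

The next theorem shows that Eq. (9) is attained, and that different or additional label-only targets do not help.

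**Theorem 2.** *Let $N\ge s\ge1$, $c\ge s$, $n>2N+2s+c$ and $1>\rho_1\ge\dots\ge\rho_s>0$. There is a matrix $\mathcal S$ of rank $N+2s$, with $\sigma_{s+1}=\dots=\sigma_{N+2s}=1$, such that for any $N$ targets one can find*

*(i) data of rank $n-1$ and a quadratic penalty whose nonzero residual eigenvalues are $\rho_1,\dots,\rho_s$, and*

*(ii) data of rank $n-1-c$ with no penalty,*

*for each of which*
$$\lambda_i=1+\rho_i/3\quad(i\le s),\qquad\lambda_i=1\quad(s<i\le N+s),$$
*while $R(w)\le1$ on the whole span of the $N$ least squares solutions.*

Both theorems are proved in the Appendix.

**Remark 1.** *Standard perturbation arguments give weaker bounds. Discarding the tail of $\mathcal S$ gives $\lambda_i-\theta_i\le\tau$. The off-diagonal block of $A$ with respect to $K$ has norm at most $\tau/2$, so the gap-free form of the bound of Li and Li (2005) gives $\lambda_i-\max(\theta_i,\tau)\le\tau/2$. Theorem 1 has the optimal constant, vanishes in both known cases of equivalence, and charges each residual eigenvalue only once.*

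Theorem 1 yields a relative guarantee that does not depend on $\mathcal S$.

**Corollary 1.** *For $i\le m$, we have $\theta_i\ge(1-\rho_{m-i+1})\tau$ and*
$$\theta_i\ge\frac{3(1-\rho_{m-i+1})}{3+\rho_1}\,\lambda_i.$$

*Proof.* Let $j=m-i+1$. We may assume $\rho_j<1$. The space $E\cap U_j$ has dimension at least $i$, and $H^{1/2}$ is injective on it. For a unit vector $t$ in this space we have $\mathcal S\succeq\tau tt^T$. So $u=H^{1/2}t$ satisfies
$$u^TAu\ge\tau(t^THt)^2\ge\tau(1-\rho_j)\|u\|^2.$$
The Courant–Fischer theorem gives the first claim. Eq. (9) with $J=\{i\}$ gives $\lambda_i\le(1+\rho_1/3)\max(\theta_i,\tau)$, and the second claim follows. □

**Corollary 2.** *Let $\Gamma=0$, $\operatorname{rank}(X)=n-1-c$ and $m\ge\ell+c$. Then*
$$\theta_i\ge\frac34\lambda_i\quad(i\le\ell),\qquad\sum_{i\le\ell}\theta_i\ge\frac{3\ell}{3\ell+\min(\ell,c)}\sum_{i\le\ell}\lambda_i.$$
*For $c\ge1$ and any $N\ge\ell$, no choice of $N$ label-only targets guarantees a larger constant in either inequality for all $\mathcal S$ and $X$.*

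*Proof.* Here $H$ is a projector, so $c$ residual eigenvalues equal 1 and the rest vanish. Corollary 1 gives the first inequality, and also $\theta_i\ge\tau$ for $i\le\ell$. By Eq. (9) the total loss is at most $\tau\min(\ell,c)/3$, and $\tau\le\frac1\ell\sum_{i\le\ell}\theta_i$. For optimality, use Theorem 2(ii) with $s=\min(\ell,c)$ and let its parameters $\rho_i$ tend to 1. □

**Remark 2.** *The level $\tau$ cannot be removed from Theorem 1. For the matrix $\mathcal S$ of Theorem 2, some unit eigenvector $f$ with eigenvalue 1 is orthogonal to all the targets. For $X=f^T$ and no penalty, $\lambda_1=1$ and every solution is zero. In truncated CCA and LDA all $\lambda_i$ are at most $\tau$. Theorem 1 is therefore informative for the label matrices with unequal eigenvalues, such as those of OPLS and HSL, that Sun et al. (2009) added to the theory.*

## 4. Extensions

We now allow any seminorm $\Omega$, such as the lasso or the group lasso. The role of $\rho_1$ is taken by the worst relative error of the regression,
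$$\rho=\max_{t\in Z,\ \|t\|=1}\ \min_w\ \left(\|X^Tw-t\|^2+\Omega(w)^2\right)\le1.$$
Eigenvalues are replaced by the usual min-max values of Ljusternik–Schnirelmann type:
$$\Lambda_i=\sup_\varphi\,\inf_xR(\varphi(x)),\qquad\Theta_i=\sup_\psi\,\inf_xR\big(w(\psi(x))\big).$$
Here $x$ ranges over the unit sphere of $\mathbb R^i$, and $\varphi$ and $\psi$ range over odd continuous maps from that sphere into $\mathbb R^d$ and $E$, respectively. Thus $\Lambda_1$ is the global maximum of Eq. (1), and $\Theta_1$ is the best value reached by a regression with target in $E$. For quadratic penalties, the Borsuk–Ulam and Courant–Fischer theorems give $\Lambda_i=\lambda_i$ and $\Theta_i=\theta_i$.

**Theorem 3.** *Let $\Omega$ be any seminorm.*

*(a) If $R(w)=\lambda>\tau$, then the target $t=LX^Tw\in E$ satisfies $R(w(t))\ge\lambda-\Delta_\rho(\lambda)$.*

*(b) If $\Lambda_i>\tau$, then $\Theta_i\ge\Lambda_i-\Delta_\rho(\Lambda_i)$. In all cases, $\Lambda_i\le\max(\Theta_i,\tau)+\tau\rho/3$.*

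For $m=1$ there is only one target up to scale. So if $\Lambda_1>\sigma_2$, one lasso regression on $q_1$ comes within $\sigma_2^2\rho^2/\big(4(\Lambda_1-\sigma_2)\big)$ of the global maximum of the nonconvex problem in Eq. (1).

For $m>1$ a second loss appears. The map $t\mapsto w(t)$ is nonlinear, so regressing on a basis of $E$ no longer accounts for all of $E$. This loss is present even when nothing is discarded, and it can be computed exactly.

Given nonzero targets $t_1,\dots,t_N$, let $a_j$ be the unit vector along $(\mathcal S^\dagger)^{1/2}t_j$, or zero if that vector vanishes. Define the covering constant
$$\kappa=\min_{x\in\operatorname{range}(\mathcal S),\ \|x\|=1}\ \max_j\ (a_j^Tx)^2.\tag{10}$$
Projecting the targets onto $\operatorname{range}(\mathcal S)$ does not change $\kappa$.

**Theorem 4.** *(a) If the targets lie in $\operatorname{range}(\mathcal S)$, then $\max_jR(w(t_j))\ge\kappa\Lambda_1$ for every $X$ and every seminorm.*

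*(b) Let $\Omega=\sqrt\gamma\,\|\cdot\|_1$ with $\gamma>0$. For any $\mathcal S$, any targets and any $\varepsilon>0$, there is an $X$ of rank $n-1$ such that $R(w)\le(\kappa+\varepsilon)\Lambda_1$ for every $w$ supported on the features selected by the $N$ regressions.*

The proofs of Theorems 3 and 4 are in the Appendix. By part (b), neither the rank condition nor refitting on the selected features improves the ratio $\kappa$. The instance lies at the sparse end of the lasso path.

**Corollary 3.** *With $N=r$ targets, $\kappa\le1/r$, with equality exactly when the $a_j$ are orthonormal. For every $N$, $\kappa\le2\ln(2N)/r$. For $0<\varepsilon<1$, some set of at most $(1+2/\sqrt\varepsilon)^r$ targets has $\kappa\ge1-\varepsilon$.*

*Proof.* Let $N=r$. If the $a_j$ do not span $\operatorname{range}(\mathcal S)$, then $\kappa=0$. Otherwise let $b_j$ be the dual basis. We have $\|b_j\|\ge1$, with equality for all $j$ exactly when the $a_j$ are orthonormal. Averaging over signs gives a vector $x=\sum_j\pm b_j$ with $\|x\|^2\ge\sum_j\|b_j\|^2$ and $(a_j^Tx)^2=1$ for all $j$. Hence $\kappa\le1/\sum_j\|b_j\|^2\le1/r$. For orthonormal $a_j$, Parseval's identity gives $\kappa\ge1/r$.

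For general $N$, the $2N$ caps $\{x:\pm a_j^Tx\ge\sqrt\kappa\}$ cover the sphere. Each has normalized measure at most $\exp(-r\kappa/2)$ (Ball, 1997, Lemma 2.2), which gives the second claim. For the third, let the $a_j$ be a $\sqrt\varepsilon$-net of the sphere, whose size is bounded by the standard volume argument. □

The order $\ln(N)/r$ is familiar from norm maximization in the oracle model (Brieden et al., 2001). Corollary 3 also bears on the choice of class indicator matrix. Without a penalty, all orthonormal bases of $\operatorname{range}(\mathcal S)$ give the same projection up to rotation (Sun et al., 2009). With the lasso, only an eigenbasis attains the ratio $1/r$, because the $a_j$ are orthogonal only if the basis diagonalizes $\mathcal S^\dagger$.

## 5. Efficient Implementation with a Stopping Rule

Theorem 1 tells us how many targets to use, without knowledge of the hat matrix. Algorithm 1 applies it to the ridge penalty with $\gamma\ge0$. We assume $\lambda_\ell>0$.

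**Algorithm 1** Least squares with a certified number of targets

1. Input $X$, $\mathcal S$, $\gamma$ and $\ell$. Set $m=\ell$.
2. Regress on those of $q_1,\dots,q_m$ not yet used, by LSQR (Paige & Saunders, 1982).
3. Solve the $m\times m$ eigenvalue problem in Eq. (4).
4. If $\theta_\ell\ge\sigma_{m+1}$, return the top $\ell$ Ritz vectors. Otherwise set $m\leftarrow\min(2m,r)$ and go to Step 2.

On exit, Eq. (9) gives
$$\theta_i\le\lambda_i\le\theta_i+\sigma_{m+1}/3\le\tfrac43\theta_i\qquad(i\le\ell)$$
for data of any rank. Let $m^*$ be the number of eigenvalues of $\mathcal S$ above $\frac34\lambda_\ell$. Since $\sigma_\ell\ge\lambda_\ell$, we have $m^*\ge\ell$. Once $m\ge m^*$, we have $\lambda_\ell\ge4\tau/3$, and Theorem 1(a) gives $\theta_\ell\ge\tau$. The algorithm therefore solves fewer than $2m^*$ least squares problems, whereas the exact two-stage method solves $r$.

If $\mathcal S$ is given by an $n\times k$ factor with $k\le n$, its eigenvectors cost $O(nk^2)$. One LSQR iteration costs $O(\operatorname{nnz}(X)+n+d)$. Given the fitted values $X^TW$, Step 3 costs $O(nkm)$, because $W^TGW=Q^TX^TW$.

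## 6. Examples

Our results are worst-case statements, and we report no experiments on real data. The following examples are exact. They use orthonormal coordinates on $Z$.

**Size of the Loss.** If $\rho_1\le0.1$ and $\lambda_i\ge2\tau$, then Theorem 1(a) bounds the relative loss in $\lambda_i$ by $(\sqrt{1.1}-1)^2/2<0.12\%$. With one linear dependency and no penalty, eleven targets recover at least $30/31$ of the optimal ten-dimensional objective.

**Equality in Theorem 1(a).** Fix $0<\rho<1$ and $\delta>0$. Put $\alpha=\sqrt\delta$, $\alpha'=\sqrt{\delta+\rho}$ and
$$H=\operatorname{diag}(1,1-\rho),\qquad u=\frac{(\sqrt\alpha,\sqrt{\alpha'})^T}{\sqrt{\alpha+\alpha'}},\qquad\mathcal S=I+\alpha\alpha'H^{-1/2}uu^TH^{-1/2}.$$
This hat matrix arises from $X=H^{1/2}$ and $\Gamma=I-H$. With $m=1$ we have $\tau=1$, $K=\operatorname{span}(u)$ and $A=H+\alpha\alpha'uu^T$. The identity
$$\alpha\alpha'\left(\frac{u_1^2}{\delta}+\frac{u_2^2}{\delta+\rho}\right)=1$$
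shows that $\lambda_1=1+\delta$. Also $\theta_1=u^TAu=1+2\alpha\alpha'-\alpha'^2$. Hence $\lambda_1-\theta_1=(\alpha'-\alpha)^2=\Delta_\rho(\lambda_1)$, so the bound is attained at every $\lambda_1>\tau$.

**The Role of Convexity.** Replace the penalty by the constraint that only one feature is used. Let $\mathcal S=\operatorname{diag}(\sigma,1,0)$ with $\sigma>1$, and let $m=1$. Take the two features $(\alpha,0,\sqrt{1-\alpha^2})$ and $(\alpha',\sqrt{1-\alpha'^2},0)$, where $0<\alpha'<\alpha=\sigma^{-1/2}$. Regression on $q_1$ selects the first, whose quotient is $1=\tau$. The second has quotient $1+(\sigma-1)\alpha'^2$, which can be arbitrarily close to 2. Best subset selection can therefore lose nearly $\tau$ above the level $\tau$, where the lasso loses at most $\tau/3$.

## 7. Conclusions and Future Work

We have determined what the least squares formulation guarantees when it is no longer equivalent to the generalized eigenvalue problem. Above the first discarded eigenvalue of $\mathcal S$, each residual degree of freedom costs at most one third of that eigenvalue, and no label-only targets do better in the worst case. The lasso obeys the same bound for individual eigenvalues. It pays a further price for using finitely many targets, which is given by a spherical covering constant.

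Theorem 2 concerns the worst label matrix, and the best targets for a given $\mathcal S$ under a quadratic penalty remain to be found. We do not claim that Corollary 1 is sharp when $\rho_{m-i+1}>0$. Finally, our bounds concern the training objective, and their consequences for classification error are left open.

## Appendix

### Proof of Theorem 1

*Proof.* If $\tau=0$, then $\mathcal S=L$ and $A=PAP$, so $\theta_i=\lambda_i$ for all $i$. Otherwise, rescale $\mathcal S$ so that $\tau=1$.

(a) Let $\delta=\lambda_i-1>0$ and $\beta=\beta(\delta,\rho_1)$. Let $V$ be the span of the top $i$ eigenvectors of $A$. If $Pv=0$, then Eq. (6) gives $v^T(A-I)v=-v^TMv\le0$. Hence $P$ is injective on $V$.

For $j=1$, Eq. (7) holds on all of $Z$. So for $v\in V$ and $u=Pv$,
$$\delta\|v\|^2\le v^T(A-I)v\le u^T(A-I)u+\delta\|v\|^2+\beta\|u\|^2.$$
Thus $u^TAu\ge(1-\beta)\|u\|^2$ on the $i$-dimensional subspace $PV\subseteq K$. It follows that $\theta_i\ge1-\beta$, and
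$$\lambda_i-\theta_i\le\delta+\beta=\left(\sqrt{\delta+\rho_1}-\sqrt\delta\right)^2.$$

(b) Write $\mu_j(\cdot)$ for the $j$th largest eigenvalue of a symmetric matrix. In Eq. (7), take $\delta=\rho_j/3$ if $\rho_j>0$, and let $\delta\to0$ otherwise. Then $v^TDv\le\rho_j\|v\|^2/3$ on a subspace of codimension at most $j-1$. Hence
$$\mu_j(D)\le\rho_j/3.$$

By Eq. (6), $A=B+D$ with $B=PAP+(I-P)$. The eigenvalues of $B$ above 1 are exactly the $\theta_i$ above 1, so $\mu_i(B)\le\max(\theta_i,1)$. Lidskii's inequality (Bhatia, 1997, Theorem III.4.1) states that, for symmetric $B$ and $D$ and any index set $J$,
$$\sum_{i\in J}\mu_i(B+D)\le\sum_{i\in J}\mu_i(B)+\sum_{j=1}^{|J|}\mu_j(D).$$
Eq. (9) follows. □

### Proof of Theorem 2

*Proof.* Put $h_i=1-\rho_i$. Let $\mathcal S$ have the eigenvalues
$$\sigma_i=1+\frac{2\rho_i(2+h_i)}{9h_i}\qquad(i\le s),$$
the eigenvalue 1 with multiplicity $N+s$, and the eigenvalue 0 on the rest of $Z$. Its kernel has dimension at least $N+c$.

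Given $N$ targets, choose orthonormal eigenvectors $f_1,\dots,f_s$ for the eigenvalue 1 and $g_1,\dots,g_c$ for the eigenvalue 0, all orthogonal to the targets. Define the orthonormal pairs
$$a_i=\frac{\sqrt{h_i}\,q_i+\sqrt2\,f_i}{\sqrt{2+h_i}},\qquad b_i=\frac{\sqrt2\,q_i-\sqrt{h_i}\,f_i}{\sqrt{2+h_i}}\qquad(i\le s).$$

In case (i), let $Z_0$ be the orthogonal complement in $Z$ of the $q_i$ and $f_i$ with $i\le s$. The rows of $X$ are the pairs $a_i$, $\sqrt{h_i}\,b_i$ and an orthonormal basis of $Z_0$. Let $\Gamma$ be diagonal, with entry $\rho_i$ for the row $\sqrt{h_i}\,b_i$ and zero elsewhere. Then $X$ has rank $n-1$, $G=I$ and $I-H=\sum_i\rho_ib_ib_i^T$.

In case (ii), let $Z_0$ be the orthogonal complement of the same vectors together with $g_1,\dots,g_c$. The rows of $X$ are the pairs $a_i$, $\sqrt{h_i}\,b_i+\sqrt{\rho_i}\,g_i$ and an orthonormal basis of $Z_0$. These are $n-1-c$ orthonormal rows, so $G=I$ again.

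In both cases $w(t)=Xt$. The vector $Xq_i$ is supported on the $i$th pair of coordinates, where it equals $\sqrt{h_i/(2+h_i)}\,(1,\sqrt2)^T$. The matrix $X\mathcal SX^T$ is block diagonal. Its block for $Z_0$ has $N$ eigenvalues equal to 1 and the rest zero. Its block for the $i$th pair is
$$\begin{pmatrix}1&0\\0&h_i\end{pmatrix}+\frac{(\sigma_i-1)h_i}{2+h_i}\begin{pmatrix}1&\sqrt2\\\sqrt2&2\end{pmatrix}=I+\frac{\rho_i}9\begin{pmatrix}2&2\sqrt2\\2\sqrt2&-5\end{pmatrix}.$$
This block has eigenvalues $1+\rho_i/3$ and $1-2\rho_i/3$, which gives the stated $\lambda_i$. Its Rayleigh quotient at $(1,\sqrt2)^T$ is exactly 1.

Every combination $t$ of the targets lies in $\operatorname{span}(q_1,\dots,q_s)\oplus Z_0$. So $Xt$ is a multiple of $(1,\sqrt2)^T$ on each pair of coordinates, and $R(Xt)\le1$. □

Instance (i) is a limit of ridge problems with any prescribed $\gamma>0$. Multiply the row $\sqrt{h_i}\,b_i$ by $\sqrt{\gamma/\rho_i}$, and multiply all other rows by a factor tending to infinity. In the original coordinates, the ridge penalty becomes $w^T\Gamma w+o(1)\|w\|^2$. For $s=1$ the same holds for $\gamma\|w\|_1^2$. Since $X^T$ is injective, $R$ converges uniformly, and so do the solutions for unit targets. The constant $1/3$ is therefore optimal for ridge and for the lasso themselves.

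### Proof of Theorem 3

*Proof.* (a) Let $v=X^Tw$. Since $R(w)>\tau$ and $\mathcal S_0\preceq\tau I$, we have $v^TLv>0$. Rescale the target to $t=Lv/\sqrt{v^TLv}$, and put $\mathcal S'=\mathcal S_0+tt^T$. The Cauchy–Schwarz inequality gives $tt^T\preceq L$. Hence
$$\mathcal S'\preceq\mathcal S,\qquad v^T\mathcal S'v=v^T\mathcal Sv.\tag{11}$$
Since $\mathcal S_0t=\tau t$, the top eigenvector of $\mathcal S'$ is $t/\|t\|$, and its second eigenvalue is $\tau$.

Let $\hat w=w(t)$. The optimality condition for Eq. (3) is
$$X(t-X^T\hat w)=\Omega(\hat w)\,g$$
for a subgradient $g$ of $\Omega$ at $\hat w$. As $\Omega$ is a seminorm,
$$g^T\hat w=\Omega(\hat w),\qquad|g^Ty|\le\Omega(y)\quad\text{for all }y.\tag{12}$$
Thus $(XX^T+gg^T)\hat w=Xt$, so $\hat w$ also solves the regression with the quadratic penalty $\Gamma=gg^T$. This penalty is at most $\Omega^2$, so its largest residual eigenvalue is at most $\rho$.

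Let $R'$, $\lambda_1'$ and $\theta_1'$ refer to $\mathcal S'$, this quadratic penalty and $m=1$. Eqs. (11) and (12) give
$$\lambda_1'\ge R'(w)\ge\lambda,\qquad\theta_1'=R'(\hat w)\le R(\hat w).$$
By Theorem 1(a) and the monotonicity of $\Delta$,
$$R(\hat w)\ge\lambda_1'-\Delta_\rho(\lambda_1')\ge\lambda-\Delta_\rho(\lambda).$$

(b) Let $\tau<\lambda<\Lambda_i$, and choose an odd continuous $\varphi$ with $R(\varphi(x))\ge\lambda$ for all $x$. The map $\psi=LX^T\varphi$ is odd and continuous, with values in $E$. Part (a) gives $\Theta_i\ge\lambda-\Delta_\rho(\lambda)$. Now let $\lambda\to\Lambda_i$.

The last claim is trivial if $\Lambda_i\le\tau+\tau\rho/3$. Otherwise it follows from $\Delta_\rho(\Lambda_i)\le\tau\rho/3$. □

### Proof of Theorem 4

*Proof.* (a) Rescale the targets so that $t_j=\mathcal S^{1/2}a_j$. Then $t_jt_j^T\preceq\mathcal S$. Put
$$R_j(w)=\frac{(t_j^TX^Tw)^2}{\|X^Tw\|^2+\Omega(w)^2}\le R(w).$$
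The minimum of Eq. (3) for $t_j$ over the multiples of a vector $w$ is $\|t_j\|^2-R_j(w)$. Hence $w(t_j)$ maximizes $R_j$. For any $w$, Eq. (10) applied to the direction of $\mathcal S^{1/2}X^Tw$ gives an index $j$ with $R_j(w)\ge\kappa R(w)$. Therefore
$$R(w(t_j))\ge R_j(w(t_j))\ge\kappa R(w).$$

(b) Let $x$ attain the minimum in Eq. (10), and choose $\alpha>0$ with $\kappa<\alpha^2<\kappa+\varepsilon$. Put
$$y_0=(\mathcal S^\dagger)^{1/2}x,\qquad y_j=\alpha\,(\mathcal S^\dagger)^{1/2}a_j\quad(1\le j\le N).$$
Append a basis of $Z$ to this list, scaled so that $\|\mathcal S^{1/2}y_i\|\le\alpha$ for all $i\ne0$. Let $X$ have the rows $\eta y_i^T$, where $\eta>0$. It has rank $n-1$.

For each $j$,
$$|y_0^Tt_j|\le\sqrt\kappa\,\|(\mathcal S^\dagger)^{1/2}t_j\|,\qquad y_j^Tt_j=\alpha\,\|(\mathcal S^\dagger)^{1/2}t_j\|.$$
If these quantities vanish, one of the appended basis vectors has a nonzero inner product with $t_j$. In all cases,
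$$|y_0^Tt_j|<\max_i|y_i^Tt_j|.\tag{13}$$

Comparison with $w=0$ gives $\gamma\|w(t_j)\|_1^2\le\|t_j\|^2$. So the residual $t_j-X^Tw(t_j)$ tends to $t_j$ as $\eta\to0$. For small $\eta$, Eq. (13) then holds with the residual in place of $t_j$. By the lasso optimality conditions, a feature with a nonzero coefficient has the largest absolute inner product with the residual. Hence no regression selects feature 0.

Every $w$ with $w_0=0$ satisfies $\|\mathcal S^{1/2}X^Tw\|\le\eta\alpha\|w\|_1$, so $R(w)\le\eta^2\alpha^2/\gamma$. Feature 0 alone gives $\Lambda_1\ge\eta^2/(\eta^2\|y_0\|^2+\gamma)$. Therefore
$$R(w)/\Lambda_1\le\alpha^2\left(1+\eta^2\|y_0\|^2/\gamma\right),$$
which is less than $\kappa+\varepsilon$ for small $\eta$. □
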